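\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,times,fullpage}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:}}{\hfill $\Box$\\}

\title{Broadcasting colourings on trees.\\
How many disagreements are unavoidable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take two random $k$-colourings of a $d$-ary tree of height $h$ whose roots have different
colours. The naive coupling makes them disagree at about $m^h$ leaves, where $m=d/(k-1)$.
We ask how far this number can be reduced.

For large $k$ and all $d\geq k$ we determine the best possible growth rate per level,
up to an error $o_k(1)\cdot m$. The rate is $\min\{1,2x\}\,m$, where $x\in[0,1)$ solves
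$m(1-x+x\ln x)=\ln k$, and $x=0$ if $m\leq\ln k$. To first order there are three regimes:
\begin{itemize}
\item below $d=k\ln k$, as is well known, all the leaves can be made to agree
\item between $k\ln k$ and $\frac{2}{1-\ln 2}k\ln k$, exponentially many leaves must
disagree, but a combinatorial ``splitting'' rule does exponentially better than the
naive coupling
\item above $\frac{2}{1-\ln 2}k\ln k\approx 6.518\,k\ln k$, the naive rate is optimal.
\end{itemize}
The same formula gives the growth rate of the number of leaves that an adversary must
corrupt in order to hide the colour of the root.

We also show that no improvement is possible by a coupling which moves down from the root
and colours boundedly many vertices at a time. For all $3\leq k\leq d$, such a coupling
has at least $m^h/2$ disagreeing leaves with probability bounded away from zero.
This rules out the recursive scheme proposed by Efthymiou (2012). For the Ising model beyond
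uniqueness we prove the corresponding statement with no restriction on the order in which
the vertices are coloured.
\end{abstract}

\section{Introduction}

In a broadcasting process the root of a tree passes its spin to its descendants through
noisy edges. The reconstruction problem asks whether the leaves of a high tree retain any
information about the root. In the language of couplings, it asks whether two processes with
different roots can be made to agree at {\em all} the leaves. In this work we study the
quantitative question behind it: at {\em how many} leaves do the two processes have to
disagree?

Our starting point is the paper of Efthymiou \cite{Efth}, which looks for a combinatorial
explanation of non-reconstruction for colourings. It suggests that the disagreements of the
obvious coupling can be absorbed at vertices whose children miss some colour. It also
asks how far a coupling with local rules can go.

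We give two answers. Among arbitrary couplings, the optimal growth rate of the disagreements is
governed by one combinatorial quantity, the multiplicity of the {\em rarest colour} among the
children of a vertex. To first order, the reconstruction threshold is the point where this
multiplicity becomes positive. There is a second threshold, where it reaches half of the average
multiplicity, and from there on the obvious coupling is asymptotically optimal. Among couplings
that descend from the root in bounded steps, the obvious coupling is optimal for every $k\leq d$.

\subsection{The model and the number of disagreements}

Let $T$ be the complete $d$-ary tree of height $h$, with root $r$. For $c\in[k]$, let $\mu_c$
be the uniform distribution over the proper $k$-colourings of $T$ in which $r$ has colour $c$.
That is, each child independently takes one of the $k-1$ colours that its parent does not use.
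For fixed $\epsilon>0$ and large $k$, the model is reconstructible if $d\geq(1+\epsilon)k\ln k$
\cite{MP,Sem} and non-reconstructible if $d\leq(1-\epsilon)k\ln k$ \cite{BVVW,Sly}.

Fix two colours $c\neq q$. For a coupling $(X,Y)$ of $\mu_c$ and $\mu_q$, let ${\cal W}_h$
be the number of leaves $u$ with $X(u)\neq Y(u)$. Put
$$
m=\frac{d}{k-1},\qquad \alpha=\frac{m}{\ln k}.
$$
The two marginals at a leaf are at total variation distance $(k-1)^{-h}$. Hence
\begin{equation}\label{eq:mean}
E[{\cal W}_h]\geq m^h\qquad\mbox{for every coupling.}
\end{equation}
The {\em naive coupling} attains equality. It obtains $Y$ from $X$ by exchanging $c$ and $q$
on the connected $\{c,q\}$-coloured component of the root. So the question of interest concerns
the {\em typical} value of ${\cal W}_h$, which can be far below the mean.

The function $\psi(x)=1-x+x\ln x$ decreases from $1$ to $0$ on $[0,1]$. For $\alpha\geq1$
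let $x_\alpha\in[0,1)$ be the solution of $\alpha\psi(x)=1$, and for $\alpha<1$ let
$x_\alpha=0$. Among the children of a typical vertex, the rarest of the $k-1$ permitted
colours appears about $x_\alpha m$ times. Define
$$
\kappa=\kappa(\alpha)=\min\{1,\,2x_\alpha\}.
$$
Then $\kappa=0$ exactly when $\alpha\leq1$, and $\kappa=1$ exactly when
$$
\alpha\geq\alpha_*=\frac{1}{\psi(1/2)}=\frac{2}{1-\ln2}\approx6.518.
$$

\noindent
{\bf Main Result:} For large $k$, the optimal growth rate of ${\cal W}_h$ is
$(\kappa+o_k(1))m$, in the following sense.

\begin{theorem}\label{thrm:Rate}
For every $\epsilon\in(0,1/2)$ there is $k_0$ such that the following holds for all
$k\geq k_0$ and $d\geq k$.
\begin{enumerate}
\item[(a)] There are couplings, one for each height $h$, such that
$$
Pr\left[{\cal W}_h\leq((\kappa+\epsilon)m)^h\right]\to1\qquad\mbox{as $h\to\infty$.}
$$
If $\alpha\leq1-\epsilon$, then they satisfy $Pr[{\cal W}_h=0]\to1$.
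\item[(b)] If $\kappa>\epsilon$, then for every $h$ and every coupling
$$
Pr\left[{\cal W}_h\geq((\kappa-\epsilon)m)^h\right]\geq1-\epsilon.
$$
\end{enumerate}
\end{theorem}

\begin{remark}\em
The last sentence of (a) is the non-reconstruction theorem of \cite{BVVW,Sly}. We include
it because it is the simplest case of our construction. Above the Kesten--Stigum bound
$d>(k-1)^2$, counting the colours at the leaves shows that ${\cal W}_h$ is at least of order
$m^h$ with probability bounded away from zero \cite{KS}. We know of no earlier determination of
the rate between the reconstruction threshold and the Kesten--Stigum bound.
\end{remark}

We now turn to local couplings. In \cite{Efth} a coupling is called local if the two processes
are coloured together, one small set of vertices after another. We make this precise as follows.

\begin{definition}\label{def:Local}
A coupling $(X,Y)$ of $\mu_c$ and $\mu_q$ is {\em $N$-local} if there is a filtration
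${\cal F}_0\subseteq\dots\subseteq{\cal F}_{t_*}$, with ${\cal F}_0$ trivial, and there are
sets of {\em revealed} vertices $\{r\}=U_0\subseteq\dots\subseteq U_{t_*}=T$, such that:
\begin{enumerate}
\item The block $U_{t+1}\setminus U_t$ is ${\cal F}_t$-measurable and has at most $N$ vertices.
\item $X(U_t)$ and $Y(U_t)$ are ${\cal F}_t$-measurable. Given ${\cal F}_t$, the law of $X$ is
$\mu_c$ conditioned on the colours $X(U_t)$, and the law of $Y$ is $\mu_q$ conditioned on
the colours $Y(U_t)$.
\end{enumerate}
The coupling has {\em reach $R$} if, for each $t$, every vertex of $U_t\setminus\{r\}$
has a proper ancestor in $U_t$ at distance at most $R$.
\end{definition}

\noindent
The blocks need not be connected. Both the choice of a block and the way it is coupled
may depend on the whole history. Vertex-by-vertex couplings in the style of disagreement
percolation \cite{vdBM} are $1$-local.

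The definition applies equally to every {\em symmetric channel}, in which a child of a vertex
with spin $i$ takes spin $j\in[k]$ with probability
$\lambda{\bf 1}\{i=j\}+(1-\lambda)/k$. We assume that $|\lambda|<1$, and we write
$m=d|\lambda|$. The colouring model has $k\geq3$ and $\lambda=-1/(k-1)$. The Ising model has $k=2$.

\begin{theorem}\label{thrm:Local}
Consider a symmetric channel with $m>1$ and an $N$-local coupling. Assume either that the
coupling has reach $R$, and put $K=|\lambda|^{-R}$, or that $k=2$, and put $K=1$.
Let $\ell=\lceil\ln(96N)/\ln m\rceil$. Then for every $h$
$$
Pr\left[{\cal W}_h\geq \frac{m^h}{2}\right]\geq\frac{1}{512\,K\sqrt{k}\,d^{\ell}}.
$$
\end{theorem}

\noindent
If we couple each child maximally given its parent, the disagreements form a branching process
with mean $m$, which dies out when $m\leq1$. So the threshold in Theorem \ref{thrm:Local} is
exact. For colourings, couplings with bounded blocks and bounded reach can prove
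non-reconstruction if and only if $k\geq d+1$. For the Ising model, couplings with bounded
blocks, in any adaptive order, can do so if and only if $d|\lambda|\leq1$. In contrast,
non-reconstruction for the Ising model holds up to $d\lambda^2=1$ (see \cite{EKPS}).

\begin{remark}\em
The scheme in \cite{Efth} colours two levels below one vertex at a time, so it has
$N=d+d^2$ and $R=1$. By Theorem \ref{thrm:Local}, no coupling of this form implies
non-reconstruction for any $k\leq d$. The claim to the contrary in \cite{Efth} rests on
Proposition~1 there, which is incompatible with (\ref{eq:mean}). The error is in
Lemma~9 of that paper. It bounds by $2.3/\pi$ the mean of a simple random walk which starts
at $1$ and is stopped at a bounded time, whereas this mean equals $1$.
\end{remark}

\begin{remark}\em
Two questions remain open. Theorem \ref{thrm:Rate} does not decide whether the optimal rate is
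{\em exactly} $m$ between $\alpha_*k\ln k$ and the Kesten--Stigum bound. Also, for $k\geq3$
we do not know whether the bound on the reach can be dropped from Theorem \ref{thrm:Local}.
\end{remark}

\paragraph{Notation.} We write $T_v$ for the subtree rooted at $v$ and $|v|$ for the distance
of $v$ from $r$. The {\em height} of $v$ is $h-|v|$. Fixed colourings are denoted by
$\sigma,\tau$, and $\sigma_v$ is the colour of $v$. The norm $\|\cdot\|$ is total variation,
i.e. half of the $\ell_1$ norm. ${\cal B}(d,p)$ is a binomial random variable.

\subsection{Further Motivation - Corrupted Leaves}

Suppose that an adversary sees the colouring and may change the colours of a limited number of
leaves. How large must the limit be for the root to be hidden? Our proof of
Theorem \ref{thrm:Rate} answers this too.

\begin{corollary}\label{cor:Adversary}
Let $\epsilon,k,d$ be as in Theorem \ref{thrm:Rate} and let the colour of the root be uniform.
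\begin{enumerate}
\item[(a)] There is a randomised adversary which changes at most $((\kappa+\epsilon)m)^h$
leaves, and against which every estimator finds the colour of the root with probability
at most $1/k+o(1)$, as $h\to\infty$.
\item[(b)] If $\kappa>\epsilon$, there is an estimator with the following property. With
probability at least $1-\epsilon$ over the colouring, it finds the colour of the root after
every corruption of fewer than $\frac14((\kappa-\epsilon)m)^h$ leaves. For fixed $k,d$ it
takes $O(|T|)$ arithmetic operations.
\end{enumerate}
\end{corollary}

\noindent
It is natural to compare this with random noise. Janson and Mossel \cite{JM} showed that the
Kesten--Stigum bound, here $d=(k-1)^2$, is the threshold for tolerating arbitrarily strong
random noise at the leaves. By Corollary \ref{cor:Adversary}, the greatest possible tolerance
of an adversary is reached, to first order in the rate, already at $d=\alpha_*k\ln k$.
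For two spins, adversaries of other kinds are studied by Moitra, Perry and Wein \cite{MPW}
and by Hopkins and Li \cite{HL}.

A related notion is the minimal rearrangement of Semerjian \cite{Sem}. This is the least number
of changes that produce {\em some} colouring with a different root. In a coupling the second
colouring must be typical as well. This is the origin of the factor $2$ in $\kappa$, and so of
the threshold $\alpha_*$.

One aim of \cite{Efth} was an update rule for sampling colourings of sparse random graphs with
fewer than $d$ colours. Galanis and Zhang \cite{GZ} have since given a sampler for
$k\geq d/\ln d$ and large $d$. Theorem \ref{thrm:Local} shows that, already on a tree, an exact
update rule for $k\leq d$ cannot both change finitely many vertices and descend in bounded steps.

\subsection{A basic description of the argument.}

Let $v$ be a disagreeing vertex, with $X(v)=a$ and $Y(v)=b$. Every child coloured $b$ in $X$
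must disagree, and so must every child coloured $a$ in $Y$. There are two ways to meet one
obligation of each kind. We can {\em swap}, i.e. use a single child with colours $(b,a)$.
Or we can {\em split}, i.e. use two children with colours $(b,s)$ and $(s',a)$.

Swapping involves no choice, so a swapped child has about $m$ obligations of each kind in its turn.
Splitting doubles the number of disagreeing children, but for each of them there are
about $k$ options: the colour $s$ for the first, and the vertex itself for the second.
The best option leaves about $x_\alpha m$ obligations. So swapping has rate $m$ and splitting has
rate $2x_\alpha m$. The idea of passing a disagreement to a sibling through a {\em missing}
colour is due to Efthymiou \cite{Efth}. Splitting uses {\em rare} colours instead, at every level.

Choosing the best options greedily would bias $Y$. Instead we {\em plant} the whole tree of
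disagreements, and use the second moment to show that neither colouring reveals where it is.
This follows the familiar comparison between planted and uniform models, see e.g. \cite{ACO}.
A small error remains. We remove it by applying the construction in all the subtrees at a
deep level, where it acts as strong noise.

For the lower bound we identify a set of colourings, of probability close to $1$, within which no
mixture of swapping and splitting does better. For Theorem \ref{thrm:Local} we extract a martingale
from the conditional distances at the leaves. One step of a local coupling enters only a few
subtrees, and it affects each of the others only through its root. This bounds the second moment
of the martingale.

\section{Coupling}\label{sec:Coupling}

\subsection{The splitting process}

Let $n_*=\lceil\ln^2k\rceil$ and let $n\leq n_*$ be a non-negative integer. We generate two
colourings $\tilde X,\tilde Y$ from the root down, starting with $\tilde X(r)=c$ and
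$\tilde Y(r)=q$. Below an agreeing vertex we use the same broadcasting process in both. At a
disagreeing vertex $v$ which is not a leaf, with colours $(a,b)$, we do the following.

\medskip
\noindent
{\bf Splitting step:}\\[-.25cm]
\rule{\textwidth}{1pt}
\begin{enumerate}
\item If $v\neq r$, put $\nu=n$. If $v=r$, draw $\nu$ from ${\cal B}(d,1/(k-1))$ conditioned
to be at most $n_*$.
\item Choose uniformly two disjoint sets $O,I$ of children of $v$, each of size $\nu$.
\item For each child $w$ choose $s_w$ uniformly and independently from $[k]\setminus\{a,b\}$.
\item Give $w$ the colours $(b,s_w)$ if $w\in O$, the colours $(s_w,a)$ if $w\in I$, and
the colours $(s_w,s_w)$ otherwise.
\end{enumerate}
\vspace{-.3cm}
\rule{\textwidth}{1pt}
\medskip

\noindent
Both colourings are proper. For $h\geq2$ they disagree at no more than
$$
w_h=2n_*(2n)^{h-1}
$$
leaves. The next proposition shows that their laws are nearly correct, uniformly in the height.

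\begin{proposition}\label{prop:Planting}
Fix $\eta\in(0,1)$ and let $k$ be sufficiently large. Assume that $d\geq k$, that
$n\leq m\leq7\ln k$, and that
$$
\rho:=Pr[{\cal B}(d,1/(k-1))=n]\geq k^{-1+\eta}.
$$
Then for every $h$ the laws of $\tilde X$ and $\tilde Y$ are within total variation distance
$\frac12k^{-\eta/4}$ of $\mu_c$ and $\mu_q$, respectively.
\end{proposition}

\noindent
The proof of Proposition \ref{prop:Planting} is in Section \ref{sec:Planting}.

\subsection{Removing the error}

An {\em observation channel} is a family $(\theta_c)_{c\in[k]}$ of distributions on a finite set.
We write $\bar\theta$ for their average. We call the channel {\em equivariant} if the permutations
$\pi$ of $[k]$ act on the set in such a way that $\pi$ carries $\theta_c$ to $\theta_{\pi(c)}$.

\begin{lemma}\label{lemma:Noise}
Consider the colouring model with $d\geq k$ and $12d\leq(k-1)^2$. Let the vertices at level $j$
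be observed independently through an equivariant channel with
$\|\theta_c-\bar\theta\|\leq1/(2m)$. Then the laws of the observations under any two colours
of the root are at distance at most $\sqrt{k}\,2^{-j/2}$.
\end{lemma}

\noindent
This is a version of the Janson--Mossel theorem \cite{JM} with an explicit noise level.
We prove it in Section \ref{sec:Noise}.

\medskip
\begin{proofof}{Theorem \ref{thrm:Rate}(a) and Corollary \ref{cor:Adversary}(a)}
We construct an adversary with two properties. First, for large $h$ it changes at most
$\frac12((\kappa+\epsilon)m)^h$ leaves, and it changes none if $\alpha\leq1-\epsilon$. Second, the
laws of the corrupted leaves under any two root colours are at distance $o(1)$ as $h\to\infty$.
This gives the corollary. For the theorem, couple the two corrupted leaf configurations
maximally, and then draw $X$ and $Y$ from their conditional laws given these configurations.

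Suppose first that $\kappa+\epsilon>1$. The adversary picks $s\in[k]$ uniformly. If $s$ differs
from the root colour $c$, it exchanges $c$ and $s$ on the $\{c,s\}$-component of the root, provided
that this is within its budget. The component has $m^h$ leaves on average. By Markov's inequality
the output is within $o(1)$ of the law of the leaves under $\frac1k\sum_s\mu_s$, whatever $c$ is.

From now on $\kappa+\epsilon\leq1$, so that $\alpha<7$ and $\kappa=2x_\alpha$. We choose $n$ as follows.
\begin{itemize}
\item If $\alpha\leq1-\epsilon$, take $n=0$.
\item Otherwise take $n=\lceil(x_\alpha+\epsilon/4)m\rceil$. For large $k$ we have $n\leq m$ and
$2n\leq(\kappa+3\epsilon/4)m$.
\end{itemize}
In both cases $\alpha\psi(n/m)\leq1-\epsilon/6$. In the second case this holds because
$x_\alpha+\epsilon/4<1/2$ and $\psi'\leq-\ln2$ on $(0,1/2]$. By Stirling's formula,
$$
\rho=(1+o_k(1))\frac{e^{-m}m^n}{n!}\geq\frac{e^{-m\psi(n/m)}}{3\sqrt{n+1}}\geq k^{-1+\epsilon/7}.
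$$
So Proposition \ref{prop:Planting} applies with $\eta=\epsilon/7$.

Put $j=\lfloor\sqrt h\rfloor$ and consider a tree of height $h-j$. For colours $a\neq s$, run the
splitting process from $(a,s)$, and couple $\tilde X$ maximally with $\mu_a$ and $\tilde Y$
maximally with $\mu_s$. This gives an exact coupling $(X',Y')$ of $\mu_a$ and $\mu_s$ in which, with
probability at least $1-k^{-\eta/4}$, at most $w_{h-j}$ leaves disagree. For $a=s$ we use $Y'=X'$.

Given $X'$ with root colour $a$, pick $s$ uniformly and draw $Y'$ from this coupling. Output the leaves
of $Y'$ if they differ from those of $X'$ in at most $w_{h-j}$ places. Otherwise output the leaves
of $X'$. We conjugate this procedure by a uniformly random permutation of the colours, so that the
laws $\theta_a$ of the output form an equivariant channel. Each $\theta_a$ is within $k^{-\eta/4}$
of the law of the leaves under $\frac1k\sum_s\mu_s$. Hence, for large $k$,
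$$
\|\theta_a-\bar\theta\|\leq2k^{-\eta/4}\leq1/(2m).
$$

The adversary applies this procedure independently in each of the $d^j$ subtrees rooted at level
$j$ of $T$. Lemma \ref{lemma:Noise} gives the second property. The number of changed leaves is at most
$d^jw_{h-j}$. This is zero if $n=0$, and it is at most $e^{O(\sqrt h)}((\kappa+3\epsilon/4)m)^h$ otherwise.
This gives the first property.
\end{proofof}

\section{Unavoidable disagreements}\label{sec:Lower}

In this section $\kappa>\epsilon$. In particular $m>\ln k$ and $x_\alpha>\epsilon/2$. Put
$\delta=\epsilon/4$ and $g=(\kappa-\epsilon)m$.

Fix a colouring $\sigma$. For each vertex $v$ and each colour $b\neq\sigma_v$ we define what it means
for $v$ to be $b$-firm or $b$-stiff. A leaf has both properties for every such $b$. For an internal
vertex $v$ the definitions are recursive.

\begin{description}
\item[solid:] A child $w$ of $v$ is {\em solid} if it is $s$-firm for every $s\neq\sigma_w$ and it is
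$\sigma_v$-stiff.
\item[firm:] $v$ is {\em $b$-firm} if it has at least $(x_\alpha-\delta)m$ solid children of colour $b$,
and at most $\delta m$ of all its children fail to be $\sigma_v$-firm.
\item[stiff:] $v$ is {\em $b$-stiff} if it has at least $(1-\delta)m$ solid children of colour $b$,
and at most $\delta m$ of all its children fail to be $\sigma_v$-firm.
\end{description}

\noindent
Whether $v$ is $b$-firm or $b$-stiff depends only on the colouring of $T_v$.

\begin{lemma}\label{lemma:Distance}
Let $\sigma,\tau$ be proper colourings and let $v$ have height $j$, with $\sigma_v=a\neq b=\tau_v$.
If $v$ is $b$-firm in $\sigma$ and $a$-firm in $\tau$, then $\sigma$ and $\tau$ disagree at no fewer
than $g^j/2$ leaves of $T_v$. With ``stiff'' in place of ``firm'' in both conditions, they disagree at no
fewer than $g^j$ leaves of $T_v$.
\end{lemma}

\begin{lemma}\label{lemma:Typical}
Let $\eta=\delta^2/5$ and let $k$ be sufficiently large in terms of $\epsilon$. Consider any vertex $v$
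and condition on its colour. For each other colour $b$, the probability that $v$ is not $b$-firm is at
most $k^{-1-\eta}$, and the probability that it is not $b$-stiff is at most $k^{-\eta}$.
\end{lemma}

\noindent
The two lemmas are proved in Sections \ref{sec:Distance} and \ref{sec:Typical}.

\medskip
\begin{proofof}{Theorem \ref{thrm:Rate}(b) and Corollary \ref{cor:Adversary}(b)}
In any coupling, with probability at least $1-2k^{-\eta}$ the root is $q$-stiff in $X$ and $c$-stiff
in $Y$. On this event ${\cal W}_h\geq g^h$, by Lemma \ref{lemma:Distance}.

For the corollary, let ${\cal C}$ be the set of proper colourings $\sigma$ whose root is $b$-firm for all
$b\neq\sigma_r$. This set has probability at least $1-k^{-\eta}$. Two of its members with different root
colours disagree at no fewer than $g^h/2$ leaves. The estimator finds a member of ${\cal C}$ whose leaves
are nearest to the observed ones, and returns its root colour. It is correct whenever the true colouring
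lies in ${\cal C}$ and fewer than $g^h/4$ leaves have been changed.

Call the colour of a vertex, together with the lists of colours for which it is firm or stiff, its
{\em state}. There are at most $k4^k$ states, and the state of a vertex is determined by its colour and
the states of its children. So the nearest member of ${\cal C}$ can be found by dynamic programming from
the leaves up.
\end{proofof}

\section{Local couplings}\label{sec:Local}

In this section we prove Theorem \ref{thrm:Local}. Let $\pi^X_t(v)$ and $\pi^Y_t(v)$ be the laws of
$X(v)$ and $Y(v)$ given ${\cal F}_t$. They are martingales with values in the probability simplex. For
a leaf $u$ and any vertex $v$ put
\begin{eqnarray*}
D_t(u)&=&\|\pi^X_t(u)-\pi^Y_t(u)\|,\\
e_{t+1}(v)&=&\|\pi^X_{t+1}(v)-\pi^X_t(v)\|+\|\pi^Y_{t+1}(v)-\pi^Y_t(v)\|.
\end{eqnarray*}
We have $\|z\|^2\leq\frac k4|z|_2^2$ for $z\in\mathbb{R}^k$. Martingale increments are orthogonal, and
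the simplex lies in the Euclidean unit ball. It follows that
\begin{equation}\label{eq:Budget}
e_t(v)\leq2,\qquad E\Big[\sum_{s>t}e_s(v)^2\,\Big|\,{\cal F}_t\Big]\leq k.
\end{equation}

\begin{lemma}\label{lemma:Influence}
Under the assumptions of Theorem \ref{thrm:Local}, if the block $U_{t+1}\setminus U_t$ does not meet
$T_v$, then
$$
\sum_{u}|D_{t+1}(u)-D_t(u)|\leq Km^{h-|v|}\,e_{t+1}(v),
$$
where the sum is over the leaves of $T_v$.
\end{lemma}

\noindent
The proof is in Section \ref{sec:Influence}. It is the only place where we use the reach or the
assumption $k=2$.

By convexity $D_t(u)$ is a submartingale. It starts at $|\lambda|^h$ and ends at
${\bf 1}\{X(u)\neq Y(u)\}$. We remove its drift by the weights
$$
\omega_0(u)=1,\qquad \omega_{t+1}(u)=\omega_t(u)\frac{D_t(u)}{E[D_{t+1}(u)|{\cal F}_t]},
$$
with $0/0=1$. The weight $\omega_{t+1}(u)$ is ${\cal F}_t$-measurable and lies in $[0,1]$, and
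\begin{equation}\label{eq:Increment}
\omega_{t+1}(u)D_{t+1}(u)-\omega_t(u)D_t(u)=\omega_{t+1}(u)\big(D_{t+1}(u)-E[D_{t+1}(u)|{\cal F}_t]\big).
\end{equation}
Therefore
$$
Z_t(v)=m^{-h}\sum_{u\textrm{ leaf of }T_v}\omega_t(u)D_t(u)
$$
is a non-negative martingale. It satisfies $Z_0(v)=d^{-|v|}$ and $Z_{t_*}(r)\leq m^{-h}{\cal W}_h$.

\begin{proposition}\label{prop:Recursion}
Let $|v|=i\leq h-\ell$ and $H=4K\sqrt k\,d^\ell m^{-i}$. Then
$$
E[Z_{t_*}(v)^2]\leq16Hd^{-i}+48N\sum_wE[Z_{t_*}(w)^2],
$$
where $w$ runs over the $d^\ell$ descendants of $v$ at distance $\ell$.
\end{proposition}

\begin{proofof}{Proposition \ref{prop:Recursion}}
We have $Z_t(v)=\sum_wZ_t(w)$. Write $Z_t(v)=Z_0(v)+A_t+C_t$, where at each step $A$ collects the
increments of those $Z(w)$ for which the block meets $T_w$, and $C$ collects the others. The block is
chosen before the step, so $A$ and $C$ are martingales.

A block meets at most $N$ of the subtrees. Let $A^*=\max_t|A_t|$. By Doob's inequality, Cauchy--Schwarz
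and the orthogonality of increments,
\begin{equation}\label{eq:A}
E[(A^*)^2]\leq4E[A_{t_*}^2]\leq4N\sum_wE[Z_{t_*}(w)^2].
\end{equation}
By (\ref{eq:Increment}), $C_{t+1}-C_t=\xi-E[\xi|{\cal F}_t]$, where $\xi$ is the sum of
$m^{-h}\omega_{t+1}(u)(D_{t+1}(u)-D_t(u))$ over the leaves of the subtrees $T_w$ that the block misses.
Lemma \ref{lemma:Influence} gives $|\xi|\leq Km^{-i}\sum_we_{t+1}(w)$. With (\ref{eq:Budget}) we get
\begin{equation}\label{eq:C}
|C_{t+1}-C_t|\leq H,\qquad E[(C_{t_*}-C_t)^2|{\cal F}_t]\leq K^2m^{-2i}d^{2\ell}k\leq H^2.
\end{equation}

Let $S$ be the first time that $Z_t(v)\geq H$, with $S=\infty$ if there is none. Since $d^{-i}<H$, we
have $S\geq1$. Also $Pr[S<\infty]\leq d^{-i}/H$. If $S=\infty$, then $Z_{t_*}(v)^2\leq HZ_{t_*}(v)$.
If $S<\infty$, then
\begin{eqnarray*}
Z_{t_*}(v)&=&Z_{S-1}(v)+(C_S-C_{S-1})+(A_{t_*}-A_{S-1})+(C_{t_*}-C_S)\\
&\leq&2H+2A^*+|C_{t_*}-C_S|.
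\end{eqnarray*}
Squaring, and using (\ref{eq:C}) at time $S$, we obtain
$$
E[Z_{t_*}(v)^2]\leq Hd^{-i}+15H^2Pr[S<\infty]+12E[(A^*)^2].
$$
Now apply (\ref{eq:A}).
\end{proofof}

\begin{proofof}{Theorem \ref{thrm:Local}}
Let $V_i=m^i\sum_{|v|=i}E[Z_{t_*}(v)^2]$. Since $m^\ell\geq96N$, Proposition \ref{prop:Recursion} gives
$$
V_i\leq64K\sqrt k\,d^\ell+V_{i+\ell}/2\qquad\mbox{for $i\leq h-\ell$.}
$$
For $h-\ell<i\leq h$ and $|v|=i$ we have $Z_{t_*}(v)\leq d^\ell m^{-i}$, and so $V_i\leq d^\ell$. Hence
$$
E[Z_{t_*}(r)^2]=V_0\leq128K\sqrt k\,d^\ell.
$$
As $E[Z_{t_*}(r)]=1$, the Paley--Zygmund inequality gives $Pr[Z_{t_*}(r)\geq1/2]\geq1/(4V_0)$.
On this event ${\cal W}_h\geq m^h/2$.
\end{proofof}

\section{Proof of Proposition \ref{prop:Planting}}\label{sec:Planting}

The splitting process is symmetric in the two colourings, so we only consider $\tilde X$.
We compute its density with respect to $\mu_c$ and bound the second moment of this density.

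\subsection{The density}

Let $v\neq r$ and $a\neq b$. Consider the law of $\tilde X$ on $T_v$ when the process is run from the
colours $(a,b)$ at $v$. Let $\Lambda_v(b)$ be its density with respect to the broadcasting process on
$T_v$ started from $a$. This is a function of a colouring $\sigma$ of $T_v$ with $\sigma_v=a$. At a leaf it
equals $1$. For a child $w$ of any vertex $v$, let
$$
\bar\Lambda_w=\frac1{k-2}\sum_{s\notin\{\sigma_v,\sigma_w\}}\Lambda_w(s).
$$
Let $O_b$ be the set of children of $v$ which have colour $b$ in $\sigma$. When $|O_b|\leq n_*$, define
$$
F_v(b)=E_I\Big[\prod_{w\in O_b}\bar\Lambda_w\prod_{w\in I}\Lambda_w(\sigma_v)\Big],
$$
where $I$ is a uniformly random set of $|O_b|$ children outside $O_b$.

In the splitting step, given $\nu$, the $\tilde X$-colours of the children have the broadcasting law
conditioned on $|O_b|=\nu$. Given these colours, $O=O_b$, the set $I$ is uniform as above, and the
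$\tilde Y$-colours on $O$ are independent and uniform in $[k]\setminus\{a,b\}$. It follows that
\begin{equation}\label{eq:Density}
\Lambda_v(b)=\rho^{-1}{\bf 1}\{|O_b|=n\}F_v(b).
\end{equation}
In the same way, the density of $\tilde X$ on the whole tree is
\begin{equation}\label{eq:RootDensity}
\Lambda=\rho_*^{-1}{\bf 1}\{|O_q|\leq n_*\}F_r(q),
\end{equation}
where $\rho_*=Pr[{\cal B}(d,1/(k-1))\leq n_*]\geq1-(em/n_*)^{n_*}\geq1-1/k$.

\subsection{The second moment}

All expectations below are under the broadcasting process, given the colour at the top of the subtree.
For vertices of height $j$, and distinct $b,b'\neq\sigma_v$, let
$$
{\sf A}_j=E[\Lambda_v(b)^2],\qquad {\sf B}_j=E[\Lambda_v(b)\Lambda_v(b')],\qquad
{\sf U}_j=E[\bar\Lambda_v^2]=\frac{{\sf A}_j+(k-3){\sf B}_j}{k-2}.
$$
By symmetry these do not depend on the colours involved. Each density has mean $1$, and
$1\leq{\sf U}_j\leq{\sf A}_j$. Put ${\sf A}=2k^{1-\eta}$. We prove by induction that
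\begin{equation}\label{eq:Induction}
{\sf A}_j\leq{\sf A},\qquad {\sf U}_j\leq1+k^{-3\eta/4}.
\end{equation}
For $j=0$ all three quantities equal $1$.

We need one estimate for random sets. Let $I$ be a uniform subset, of a given size at most $n_*$, of a set
with at least $d/2$ elements. Let $J$ be a fixed set with $|J|\leq2n_*$. Any $i$ given elements all lie in
$I$ with probability at most $(2n_*/d)^i$. Hence
\begin{equation}\label{eq:Overlap}
E[{\sf A}^{|I\cap J|}]=\sum_{J'\subseteq J}({\sf A}-1)^{|J'|}Pr[J'\subseteq I]
\leq\left(1+\frac{2n_*{\sf A}}{d}\right)^{2n_*}\leq e^{\gamma},
\end{equation}
where $\gamma=8n_*^2k^{-\eta}$.

Assume (\ref{eq:Induction}) for $j$. Let $v$ have height $j+1$ and condition on the colours of its children.
The subtrees of the children are then independent. We expand a product of two $F$'s using independent
random sets $I,I'$.

In $F_v(b)^2$, a child in $O_b$ contributes the factor ${\sf U}_j$, a child in $I\cap I'$ contributes
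${\sf A}_j$, and every other child contributes $1$. By (\ref{eq:Overlap}),
\begin{equation}\label{eq:Diagonal}
E[F_v(b)^2\,|\,\mbox{colours of the children}]\leq{\sf U}_j^{n_*}e^\gamma=1+O(k^{-3\eta/4}\ln^2k).
\end{equation}
In $F_v(b)F_v(b')$, a child contributes $1$ unless it lies in both $O_b\cup I$ and $O_{b'}\cup I'$. In that
case it contributes at most ${\sf A}$, by Cauchy--Schwarz. The sets $O_b$ and $O_{b'}$ are disjoint, so the
number of such children is $|I\cap O_{b'}|+|I'\cap(O_b\cup I)|$. We apply (\ref{eq:Overlap}) first to $I'$
and then to $I$, and get
\begin{equation}\label{eq:OffDiagonal}
E[F_v(b)F_v(b')\,|\,\mbox{colours of the children}]\leq e^{2\gamma}.
\end{equation}
Furthermore,
$$
Pr[|O_b|=|O_{b'}|=n]=\rho\binom{d-n}{n}\left(\frac1{k-2}\right)^n\left(1-\frac1{k-2}\right)^{d-2n}
\leq\rho^2\left(\frac{k-1}{k-2}\right)^{2n}.
$$
We combine these bounds with (\ref{eq:Density}). For large $k$, independently of $j$, we obtain
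$$
{\sf A}_{j+1}\leq\frac2\rho\leq{\sf A},\qquad
{\sf U}_{j+1}\leq\frac{{\sf A}}{k-2}+\left(\frac{k-1}{k-2}\right)^{2n}e^{2\gamma}
=1+O(k^{-\eta}\ln^4k).
$$
This proves (\ref{eq:Induction}).

The bound (\ref{eq:Diagonal}) holds at the root as well. So (\ref{eq:RootDensity}) gives
$E[\Lambda^2]\leq1+k^{-\eta/2}$ for large $k$. The distance between the law of $\tilde X$ and $\mu_c$ is
$$
\frac12E|\Lambda-1|\leq\frac12\sqrt{E[\Lambda^2]-1}\leq\frac12k^{-\eta/4},
$$
as claimed. \hfill $\Box$

\section{Rest of the proofs}

\subsection{Proof of Lemma \ref{lemma:Noise}}\label{sec:Noise}

As in \cite{JM,Sly}, we follow a variance up the tree. Let $p_c=d\theta_c/d\bar\theta$, which takes values
in $[0,k]$, and let $\chi=E_{\bar\theta}[(p_c-1)^2]$. By equivariance $\chi$ does not depend on $c$. Since
$\sum_c(p_c-1)=0$, equivariance also gives $E_{\bar\theta}[(p_c-1)(p_q-1)]=-\chi/(k-1)$ for $c\neq q$. Put
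$y=d\chi/(k-1)^2$. By assumption,
$$
\chi\leq2(k-1)\|\theta_c-\bar\theta\|\leq(k-1)/m,
$$
so $y\leq1$ and $\chi\leq k$.

The observations at the $d$ children of a vertex form an equivariant channel for the colour of that vertex.
Given colour $c$, their density with respect to $\bar\theta^{\otimes d}$ is
$$
L_c(o_1,\dots,o_d)=\prod_{i=1}^d\left(1-\frac{p_c(o_i)-1}{k-1}\right).
$$
With expectations under $\bar\theta^{\otimes d}$, we have $E[L_c]=1$ and
$$
E[L_c^2]\leq e^y\leq1+y+y^2,\qquad
E[L_cL_q]\leq e^{-y/(k-1)}\leq1-\frac y{k-1}+\frac{y^2}{(k-1)^2}.
$$
Let $\bar L=\frac1k\sum_cL_c$. In $E[\bar L^2]$ the terms linear in $y$ cancel, so the variance of $\bar L$ is
at most $y^2/(k-1)$. By Chebyshev's inequality, $Pr[\bar L<1/2]\leq4y^2/(k-1)$.

For the new channel, the quantity $\chi$ is replaced by
$$
\chi'=E\left[\frac1k\sum_c\frac{(L_c-\bar L)^2}{\bar L}\right],
$$
where the integrand is zero if $\bar L=0$. The integrand is always at most $(k-1)\bar L$. When
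$\bar L\geq1/2$ it is at most $\frac2k\sum_c(L_c-1)^2$. Thus
$$
\chi'\leq2(y+y^2)+2y^2\leq6y\leq\chi/2.
$$
In particular the condition $y\leq1$ persists, and we can iterate. After $j$ steps $\chi\leq k2^{-j}$.
Any two laws of a channel are at distance at most $\sqrt\chi$, which completes the proof. \hfill $\Box$

\subsection{Proof of Lemma \ref{lemma:Distance}}\label{sec:Distance}

We use induction on $j$. For $j=0$ the vertex $v$ is itself a disagreeing leaf. For $j\geq1$ define two
sets of children of $v$:
\begin{eqnarray*}
P&=&\{w:\ \sigma_w=b,\ \mbox{$w$ is solid in $\sigma$},\ \mbox{$w$ is $b$-firm in $\tau$}\},\\
Q&=&\{w:\ \tau_w=a,\ \mbox{$w$ is solid in $\tau$},\ \mbox{$w$ is $a$-firm in $\sigma$}\}.
\end{eqnarray*}
Under the firm hypothesis, each set has at least $(x_\alpha-2\delta)m\geq g/2$ elements. Under the stiff
hypothesis, each has at least $(1-2\delta)m\geq g$ elements.

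Let $w\in P$. Since $\tau$ is proper, $\tau_w\neq b=\sigma_w$. The vertex $w$ is $\tau_w$-firm in $\sigma$,
because it is solid. It is $\sigma_w$-firm in $\tau$ by the definition of $P$. By induction, $T_w$ has at
least $g^{j-1}/2$ disagreeing leaves. The same holds for $w\in Q$.

If $w\in P\cap Q$, then $(\sigma_w,\tau_w)=(b,a)$. Being solid in both colourings, $w$ is $a$-stiff in
$\sigma$ and $b$-stiff in $\tau$. By induction, $T_w$ has at least $g^{j-1}$ disagreeing leaves.

In total $T_v$ has at least $(|P|+|Q|)g^{j-1}/2$ disagreeing leaves. This gives both claims. \hfill $\Box$

\subsection{Proof of Lemma \ref{lemma:Typical}}\label{sec:Typical}

We use induction on the height of $v$. For a leaf there is nothing to prove. For an internal vertex $v$, the
coloured subtrees of the children are independent and identically distributed, given the colour of $v$.

By induction and a union bound, a child of colour $b$ fails to be solid with probability at most $2k^{-\eta}$.
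So the number $G$ of solid children of colour $b$ is binomial, with mean at least $(1-2k^{-\eta})m$. For
$z\in(0,1)$,
$$
Pr[G\leq zm]\leq z^{-zm}E[z^G]\leq\exp\left(-m(\psi(z)-2k^{-\eta})\right).
$$
On $(0,1]$ we have $\psi'\leq0$ and $\psi''\geq1$. Hence $\psi(z-\delta)\geq\psi(z)+\delta^2/2$ for
$\delta<z\leq1$. Recall that $m\psi(x_\alpha)=\ln k$ and $m\geq\ln k$. For large $k$ we get
$$
Pr[G\leq(x_\alpha-\delta)m]\leq k^{-1-\delta^2/4},\qquad Pr[G\leq(1-\delta)m]\leq k^{-\delta^2/4}.
$$
The number of children which are not $\sigma_v$-firm is binomial, with mean at most
$dk^{-1-\eta}\leq mk^{-\eta}$. It exceeds $\delta m$ with probability at most
$(ek^{-\eta}/\delta)^{\delta m}\leq k^{-3}$, for large $k$. Since $\eta<\delta^2/4$, adding these bounds
gives the two claims for $v$. All the requirements on $k$ depend only on $\epsilon$. \hfill $\Box$

\subsection{Proof of Lemma \ref{lemma:Influence}}\label{sec:Influence}

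For a leaf $u$ of $T_v$ and a colour $a$ in the support of $\pi^X_t(v)$, let $Q_u(a)$ be the law of $X(u)$
given ${\cal F}_t$ and $X(v)=a$. We first show that for any two such colours
\begin{equation}\label{eq:Path}
\|Q_u(a)-Q_u(a')\|\leq K|\lambda|^{h-|v|}.
\end{equation}

Suppose that the coupling has reach $R$. If the path from $v$ to $u$ contains a revealed vertex, then the
left side is zero. If $h-|v|<R$, then the right side exceeds $1$. In the remaining case let $w$ be the vertex
of this path at distance $R$ from $v$. Then $T_w$ has no revealed vertex. Indeed, a highest revealed
vertex of $T_w$ would have no revealed proper ancestor within distance $R$. So the conditional process
from $w$ to $u$ is the original channel. It contracts total variation by $|\lambda|^{h-|v|-R}$, which gives
(\ref{eq:Path}).

Suppose that $k=2$. We use the known fact that conditioning cannot increase the influence along an edge of
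the Ising model on a tree (see e.g. \cite{BKMP}), and we recall the calculation. Put $p=(1+\lambda)/2$. Given
${\cal F}_t$, the spins along the path form a Markov chain. Its transition into a vertex $w$ is the channel
reweighted by $f_1,f_2$, where $f_s$ is the likelihood of the revealed spins in $T_w$ given spin $s$ at $w$.
The two rows of this transition are at distance
$$
\frac{|\lambda|f_1f_2}{(pf_1+(1-p)f_2)((1-p)f_1+pf_2)}\leq|\lambda|.
$$
Multiplying along the path gives (\ref{eq:Path}) with $K=1$.

By the Markov property, $Q_u(a)$ depends only on the revealed colours in $T_v$. So it does not change in a
step whose block misses $T_v$, and
$$
\pi^X_{t+1}(u)-\pi^X_t(u)=\sum_a\big(\pi^X_{t+1}(v)-\pi^X_t(v)\big)(a)\,Q_u(a).
$$
The coefficients on the right add up to zero, and they vanish outside the support of $\pi^X_t(v)$. So
(\ref{eq:Path}) gives
$$
\|\pi^X_{t+1}(u)-\pi^X_t(u)\|\leq K|\lambda|^{h-|v|}\,\|\pi^X_{t+1}(v)-\pi^X_t(v)\|.
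$$
The same holds for $Y$. By the triangle inequality,
$|D_{t+1}(u)-D_t(u)|\leq K|\lambda|^{h-|v|}e_{t+1}(v)$. Summing over the $d^{h-|v|}$ leaves of $T_v$
completes the proof. \hfill $\Box$

\end{document}
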